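# Generalization Analysis of Density-Dependent and Fixed Kernels: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Fredholm learning replaces the kernel of a regularized least square classifier by one that adapts to the input distribution. Known learning rates do not show whether this adaptation is ever needed. We study the question for an arbitrary class of regression functions, with the input distribution unrestricted. Suppose that some rule linear in the $l$ labels, even one that knows the input distribution, learns the class at the rate $\mathcal O(l^{-\theta})$ with $\theta>1/2$. We prove that a kernel chosen before seeing any data attains the same rate. Moreover, the class lies in the unit ball of one reproducing kernel Hilbert space whose eigenvalues have the matching decay, up to logarithms, under every input distribution. The threshold is sharp. At the rate $\mathcal O(l^{-1/2})$, a Fredholm kernel learns a class on which every fixed kernel has error bounded away from zero, even if its regularization parameter is chosen in hindsight. We also find the exact loss at rates logarithmically faster than $l^{-1/2}$.**

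## 1 Introduction

In classical learning theory, the kernel is chosen before the data are seen. Learning rates then follow from two assumptions: the target lies in or near the reproducing kernel Hilbert space (RKHS), and the eigenvalues of the kernel decay quickly (Caponnetto & De Vito, 2007). Much of semisupervised learning rests on the idea that it is better to fit the kernel to the input distribution. Examples are manifold regularization (Belkin, Niyogi, & Sindhwani, 2006), Fredholm kernels (Que, Belkin, & Wang, 2014), and spectrally transformed kernels (Zhai, Pukdee, Jin, Balcan, & Ravikumar, 2024).

Gong, Xu, and Chen (2017) obtained rates approaching $l^{-1}$ for Fredholm kernel classifiers, and Tao, Yuan, and Song (2016) treated regression. Gong et al. single out the density-dependent hypothesis space as the distinctive feature of the framework, yet their rates resemble those of standard kernel methods. This leaves the basic question open: when does a density-dependent kernel learn faster than *every* fixed kernel?

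We address this question for the least square loss. The class of targets is arbitrary, and errors are measured in the worst case over the class and over all input distributions. We compare fixed kernels with all rules that are linear in the labels. These include the least square versions of the methods above, as well as nearest-neighbor averages and local polynomials. The outcome is as follows.

| Best linear rule, input distribution known | Best fixed kernel, no unlabeled data |
|---|---|
| $\mathcal O(l^{-\theta})$, $\theta>1/2$ | $\mathcal O(l^{-\theta})$ for every class |
| $\mathcal O(l^{-1/2}(\log l)^{-\gamma})$, $0<\gamma<1$ | $\mathcal O(l^{-\gamma/(1+\gamma)})$ for every class, and no better for some |
| $\mathcal O(l^{-1/2})$ | bounded away from zero for some class |

In the first regime we also prove a converse to the classical theory: its two assumptions are necessary, up to logarithms, for any linear rule to attain the rate.

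Three lines of earlier work are closest. First, Ben-David, Eiron, and Simon (2002) and Forster, Schmitt, Simon, and Suttorp (2003) bounded the margins achievable by a fixed embedding. The latter showed that $n$ thresholds admit margin only of order $1/\log n$. Kamath, Montasser, and Srebro (2020) stressed the order of the quantifiers over distributions and embeddings, and separated approximate distribution-dependent embeddings from exact distribution-free ones. Their lower bounds on kernel *learning* pass through the distribution-dependent complexity, so they do not distinguish the two kinds of kernel. Margin bounds do not settle our question either, since the regularization parameter may be arbitrarily small.

Second, in sampling theory, Dolbeault, Krieg, and Ullrich (2023) and Krieg, Pozharska, Ullrich, and Ullrich (2023) place a class in an RKHS when its $L^2$ widths decay faster than $m^{-1/2}$. Their space is built for one given measure. Our task is to serve all measures with one kernel.

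Third, Schölpple and Steinwart (2023) study which function spaces lie in an RKHS with bounded kernel. Such an inclusion can be tested by weighted trace norms (Lee, Shraibman, & Špalek, 2008), but by itself it guarantees only the rate $l^{-1/2}$.

Our kernel comes from maximizing a sum of log determinants over two measures, one on inputs and one on targets. This is a two-sided, multiscale version of the design argument of Kiefer and Wolfowitz (1960).

Section 2 defines the risks to be compared. Section 3 states and proves the main results, and section 4 concludes.

## 2 Preliminaries

**2.1 Classification in Learning Theory.** Let $X$ be a measurable space and $Y=\{-1,1\}$. A distribution on $X\times Y$ is determined by its marginal $P$ and its regression function $f(x)=\mathbb E(y\mid x)$. The excess least square risk of a function $g$ is $\|g-f\|_P^2$, where $\|\cdot\|_P$ is the norm of $L^2_P$. The excess misclassification error of $\operatorname{sgn}(g)$ is at most $\|g-f\|_P$. We write $\pi(g)$ for the truncation of $g$ to $[-1,1]$, which never increases the risk.

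Throughout, $\mathcal F\ne\{0\}$ is a nonempty class of measurable functions $X\to[-1/2,1/2]$. This bound keeps the conditional variance of the label in $[3/4,1]$.

A *kernel* is a bounded, measurable, positive semidefinite function $k$ on $X\times X$, with RKHS $\mathcal H_k$ and norm $\|\cdot\|_k$. We write $k\preceq k_1$ if $k_1-k$ is positive semidefinite. The rank of $k$ is the largest rank of its Gram matrices. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^l$, regularized least squares returns

$$f_{\mathbf z,\lambda}=\arg\min_{g\in\mathcal H_k}\Big\{\frac1l\sum_{i=1}^l(y_i-g(x_i))^2+\lambda\|g\|_k^2\Big\}.\tag{2.1}$$

**Definition 1.** *The fixed kernel risk of $\mathcal F$ is*

$$\mathrm{Fix}_l=\inf_{k,\ \lambda>0}\ \sup_P\ \sup_{f\in\mathcal F}\ \mathbb E\|f_{\mathbf z,\lambda}-f\|_P^2 .$$

Thus $k$ and $\lambda$ may depend on $\mathcal F$ and $l$, but not on $P$ or the data.

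**2.2 Fredholm Learning Framework.** Let $K$ be a bounded measurable outer kernel, not necessarily symmetric or positive semidefinite, and put $\mathcal K_Pg=\int K(\cdot,t)g(t)\,dP(t)$. Fredholm learning uses the hypothesis space $\mathcal K_P\mathcal H$, where $\mathcal H$ is the RKHS of an inner kernel $K_{\mathcal H}$. When $P$ is estimated from inputs $t_1,\dots,t_u$, the method is equation 2.1 with the kernel

$$K_F(x,x')=\frac1{u^2}\sum_{i,j=1}^uK(x,t_i)K_{\mathcal H}(t_i,t_j)K(x',t_j).\tag{2.2}$$

It belongs to the following larger family.

**Definition 2.** *A linear rule has the form $\hat f(x)=\sum_{i=1}^lw_i(x)y_i$. The weights are measurable functions of $x$, of $x_1,\dots,x_l$, and of any number of unlabeled inputs and independent random seeds. The linear risk of $\mathcal F$ is*

$$\mathrm{Lin}_l=\sup_P\ \inf_{\hat f\text{ linear}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_P^2 .$$

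The rule is chosen after $P$, so $\mathrm{Lin}_l\le\mathrm{Fix}_l$.

For a finite measure $P$ on $X$ and a finitely supported measure $Q=\sum_{t=1}^Tq_t\delta_{f_t}$ on $\mathcal F$, set

$$a(x)=(\sqrt{q_t}f_t(x))_{t=1}^T,\qquad \Sigma=\int a(x)a(x)^\top dP(x).$$

Define the *effective dimension* of $\mathcal F$ at sample size $n$ by

$$\mathcal N_n=\sup_{P,Q}\ \operatorname{tr}\big[n\Sigma(I+n\Sigma)^{-1}\big],$$

where $P$ and $Q$ range over probability measures, with $Q$ finitely supported.

**Proposition 1.** *For every $l\ge1$,*

$$\frac34\,\frac{\mathcal N_l}l\le\mathrm{Lin}_l\le8\,\frac{\mathcal N_l}l.\tag{2.3}$$

*The upper bound is attained by equation 2.1 with a kernel depending on $P$. If for every $P$ some subspace of $L^2_P$ of dimension at most $m$ is within squared distance $\varepsilon$ of each $f\in\mathcal F$, then $\mathrm{Lin}_l\le8(m/l+\varepsilon)$.*

So $\mathrm{Lin}_l$ is, up to a constant, the risk of the best density-dependent kernel. This is a random design counterpart of the classical description of linear minimax risk (Donoho, Liu, & MacGibbon, 1990). The proof is in the appendix.

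## 3 Bounds of Generalization Error

Our first result holds with no assumption on the class.

**Theorem 1.** *There is an absolute constant $C$ such that for every $\mathcal F$, all integers $l\ge1$ and $R\ge0$, and $N=4^Rl$,*

$$\mathrm{Fix}_l\le C\Big(\sum_{r=0}^R2^r\,\mathrm{Lin}_{4^rl}+N\,\mathrm{Lin}_N^2\Big).\tag{3.1}$$

*The bound is attained with $\lambda=1/l$ and a kernel of finite rank whose RKHS lies in the span of $\mathcal F$.*

**Corollary 1.** *For every class $\mathcal F$, the following hold.*

1. *If $\mathrm{Lin}_l=\mathcal O(l^{-\theta})$ with $\theta>1/2$, then $\mathrm{Fix}_l=\mathcal O(l^{-\theta})$.*
2. *If $\mathrm{Lin}_l=\mathcal O(l^{-1/2}(\log l)^{-\gamma})$ with $0<\gamma<1$, then $\mathrm{Fix}_l=\mathcal O(l^{-\gamma/(1+\gamma)})$.*
3. *If $\mathrm{Lin}_l=o(l^{-1/2})$, then $\mathrm{Fix}_l\to0$.*

**Remark 1.** If $\mathcal F$ consists of continuous functions on a compact metric space, the kernel of theorem 1 is a Mercer kernel. It depends on $l$, as a gaussian kernel with a tuned width does. The next theorem removes this dependence at the cost of a logarithm.

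**Theorem 2.** *Suppose $\mathrm{Lin}_l=\mathcal O(l^{-\theta})$ with $1/2<\theta<1$. Then there are a kernel $k$ and a constant $C$ such that $\mathcal F$ lies in the unit ball of $\mathcal H_k$ and, for every $P$, the eigenvalues of the integral operator of $k$ on $L^2_P$ satisfy*

$$\mu_j\le C\,j^{-\theta/(1-\theta)}\log^2(2j).\tag{3.2}$$

*With this kernel and $\lambda=l^{-\theta}\log(2l)$, we have $\mathbb E\|f_{\mathbf z,\lambda}-f\|_P^2\le Cl^{-\theta}\log(2l)$ for all $l$, $P$, and $f\in\mathcal F$.*

**Remark 2.** Conversely, suppose $\mathcal F$ lies in an RKHS ball and $\mu_j\le Cj^{-\theta/(1-\theta)}$ for every $P$. Then proposition 1 gives $\mathrm{Lin}_l=\mathcal O(l^{-\theta})$. Above $1/2$, the best exponent of linear learning therefore equals the best exponent obtainable from the classical RKHS assumptions.

All three parts of corollary 1 are best possible. The first is so because $\mathrm{Lin}_l\le\mathrm{Fix}_l$. For the other two, take $X=[0,1]$ and $K(x,t)=\mathbf 1\{t\le x\}$. Define

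$$\mathcal F_0=\Big\{\sum_i\alpha_iK(\cdot,t_i):\ \text{finite sums with }\sum_i|\alpha_i|\le\tfrac12\Big\},$$

a class of step functions of bounded variation. For $0<\gamma<1$, let $\omega(v)=\frac12(1+\log(1/v))^{-\gamma}$, with $\omega(0)=0$, and

$$\mathcal F_\gamma=\{x\mapsto\operatorname{sgn}(x-t)\,\omega(|x-t|):t\in[0,1]\}.$$

**Theorem 3.**

1. *Form the Fredholm kernel 2.2 from $u\ge\sqrt l$ unlabeled inputs, with outer kernel $K$ and inner Gram matrix $uI$ (the discrete $\delta$-function). With $\lambda=1/l$, its expected excess risk is at most $Cl^{-1/2}$ for every $P$ and every $f\in\mathcal F_0$.*
2. *For $0<\gamma<1$, the class $\mathcal F_\gamma$ has $\mathrm{Lin}_l=\mathcal O(l^{-1/2}(\log l)^{-\gamma})$.*
3. *For $0\le\gamma<1$, there is $c_\gamma>0$ such that for all sufficiently large $l$ and every kernel $k$, some $P$ and some $f\in\mathcal F_\gamma$ satisfy*

$$\mathbb E\inf_{\lambda>0}\|\pi(f_{\mathbf z,\lambda})-f\|_P^2\ge c_\gamma\,l^{-\gamma/(1+\gamma)}.\tag{3.3}$$

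**Remark 3.** The kernel in part 1 is the data-dependent kernel of a radial basis type network (Que & Belkin, 2016). The infimum in equation 3.3 is inside the expectation, so the bound covers cross-validation and every other choice of $\lambda$. For $\gamma=0$, no sequence of fixed kernels learns $\mathcal F_0$ uniformly. For $0<\gamma<1$, $\mathrm{Fix}_l$ has exact order $l^{-\gamma/(1+\gamma)}$. A logarithmic factor in the density-dependent rate thus determines the polynomial exponent for fixed kernels.

Finally, we apply theorem 1 to the conditions of Gong et al. (2017).

**Corollary 2.** *Suppose the unit ball of the inner space $\mathcal H$ can be covered by $\exp(C_s\varepsilon^{-s})$ uniform balls of radius $\varepsilon$, for every $\varepsilon>0$. Suppose also that for all $P$, $f\in\mathcal F$, and $\lambda>0$,*

$$\inf_{g\in\mathcal H}\{\|\mathcal K_Pg-f\|_P^2+\lambda\|g\|_{\mathcal H}^2\}\le c_\beta\lambda^\beta .$$

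*If $2\beta>s$, then $\mathrm{Fix}_l=\mathcal O(l^{-2\beta/(2\beta+s)})$.*

For the least square loss, the exponent in theorem 2 of Gong et al. is at most $2\beta/((2+s)\beta+s)$. Whenever it exceeds $1/2$ and the conditions hold uniformly in $P$, a fixed kernel has a better guarantee and needs no unlabeled data.

We prepare the proofs in three steps.

**3.1 Estimation of Sample Error.** We use a leave-one-out argument of a known type (see Mourtada & Rosasco, 2022).

**Lemma 1.** *Suppose $k(x,x)\le\kappa\lambda l$ for all $x$. Let $G$ be the Gram matrix of $l+1$ independent draws from $P$, and let $S=G(G+\lambda lI)^{-1}$. Then*

$$\mathbb E\|f_{\mathbf z,\lambda}-f\|_P^2\le(1+\kappa)^2\Big(\inf_{g\in\mathcal H_k}\{\|f-g\|_P^2+\lambda\|g\|_k^2\}+\frac{\mathbb E\operatorname{tr}S}{l+1}\Big).$$

*Suppose further that $k\preceq k'+k''$ for positive semidefinite functions with $\operatorname{rank}k'\le m$ and $k''(x,x)\le b$. Then $\operatorname{tr}S/(l+1)\le m/l+b/(\lambda l)$.*

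**Proof.** Draw $l+1$ examples, and put $\mathbf f=(f(x_i))_i$ and $\xi_i=y_i-f(x_i)$. By the leave-one-out identity, the estimator trained without example $i$ takes the value $\sum_{j\ne i}S_{ij}y_j/(1-S_{ii})$ at $x_i$. Its error there is

$$\frac{((S-I)\mathbf f)_i+\sum_{j\ne i}S_{ij}\xi_j}{1-S_{ii}}.$$

We have $S_{ii}\le k(x_i,x_i)/(k(x_i,x_i)+\lambda l)\le\kappa/(1+\kappa)$ and $0\preceq S\preceq I$. Given the inputs, the expected sum of the squared errors is therefore at most $(1+\kappa)^2(\mathbf f^\top(I-S)\mathbf f+\operatorname{tr}S)$. Moreover,

$$\mathbf f^\top(I-S)\mathbf f=\min_g\Big\{\sum_{i=1}^{l+1}(f(x_i)-g(x_i))^2+\lambda l\|g\|_k^2\Big\}.$$

Taking expectations and dividing by $l+1$ gives the first claim. For the second, Weyl's inequality shows that the eigenvalues of $G$ after the first $m$ sum to at most $(l+1)b$. □

**3.2 Estimation of Approximation Error.** For $P,Q,a,\Sigma$ as in section 2.2, let $B:\mathbb R^T\to L^2_P$ map $v$ to $v^\top a(\cdot)$, so that $\Sigma=B^*B$. Define

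$$I_n(P,Q)=\log\det(I+n\Sigma),\qquad f^{(n)}(x)=n\,a(x)^\top(I+n\Sigma)^{-1}B^*f,$$

$$U_n(x)=n\,a(x)^\top(I+n\Sigma)^{-1}a(x),\qquad V_n(f)=n\langle f,(I+nBB^*)^{-1}f\rangle_P .$$

For probability measures, $I_n$, $U_n$, and $V_n$ are at most $n/4$.

The next identity gives the effect of adding one input and one target at the same time. Its cross term will provide approximation in the uniform norm.

**Lemma 2.** *For $x\in X$, $f\in\mathcal F$, and $\tau,\tau'\ge0$, the increment $I_n(P+\tau\delta_x,Q+\tau'\delta_f)-I_n(P,Q)$ equals*

$$\Lambda_n=\log\Big\{(1+\tau U_n(x))(1+\tau'V_n(f))+n\tau\tau'\big(f(x)-f^{(n)}(x)\big)^2\Big\}.$$

**Proof.** Replace $L^2_P$ by the span of $f,f_1,\dots,f_T$, so that all operators are matrices. The perturbed pair has matrix $\tilde B^*\tilde B$ in place of $\Sigma$, where

$$\tilde B=\begin{pmatrix}B&\sqrt{\tau'}f\\ \sqrt\tau\,a(x)^\top&\sqrt{\tau\tau'}f(x)\end{pmatrix}.$$

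Put

$$W(B)=\begin{pmatrix}I&\sqrt nB\\-\sqrt nB^*&I\end{pmatrix}.$$

Then $\det W(B)=\det(I+nB^*B)$, and

$$W(B)^{-1}=\begin{pmatrix}(I+nBB^*)^{-1}&-\sqrt nB(I+n\Sigma)^{-1}\\ \sqrt n(I+n\Sigma)^{-1}B^*&(I+n\Sigma)^{-1}\end{pmatrix}.$$

The matrix $W(B)$ is a principal submatrix of $W(\tilde B)$. With $e=\sqrt{n\tau\tau'}(f(x)-f^{(n)}(x))$, its Schur complement is

$$\begin{pmatrix}1+\tau U_n(x)&e\\-e&1+\tau'V_n(f)\end{pmatrix}.$$

Taking determinants proves the claim. □

**Lemma 3.** *Let $\Phi=\sum_nc_nI_n$ be a finite sum with $c_n\ge0$. Suppose $\Phi(P,Q)$ is within $\eta$ of its supremum over pairs of probability measures. Then for all $x,f,\tau,\tau'$,*

$$\sum_nc_n\Lambda_n\le\eta+(\tau+\tau'+\tau\tau')\sum_nc_n\mathcal N_n.\tag{3.4}$$

*If $P$ is fixed and the supremum is over $Q$ alone, the same holds with $\tau=0$.*

**Proof.** Let $(P',Q')$ be the perturbed pair normalized to probability measures, and let $\varsigma=(1+\tau)(1+\tau')$. Normalization divides each eigenvalue by $\varsigma$. By concavity, $\log(1+\varsigma v)\le\log(1+v)+(\varsigma-1)v/(1+v)$. So $\Phi$ at the perturbed pair is at most $\Phi(P',Q')+(\varsigma-1)\sum_nc_n\mathcal N_n$. Since $\Phi(P',Q')\le\Phi(P,Q)+\eta$, lemma 2 gives the result. □

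**Proposition 2.** *Let $n_r=4^rl$, $N=n_R$, and $D=\sum_{r=0}^R2^{-r}\mathcal N_{n_r}$. There are kernels $k',k''$ of finite rank, built from functions in the span of $\mathcal F$, such that*

$$\operatorname{rank}k'\le2D,\qquad k'(x,x)\le\tfrac14,\qquad k''(x,x)\le8D/l\quad(x\in X).$$

*Moreover, for every $f\in\mathcal F$, there is $g\in\mathcal H_{k'+k''}$ with*

$$\|g\|^2_{k'+k''}\le50D,\qquad \sup_x|f(x)-g(x)|^2\le64(1+\mathcal N_N)^2/N.$$

**Proof.** Apply lemma 3 to

$$\Phi=\sum_{r=0}^R2^{-r}I_{n_r}+\frac D{1+\mathcal N_N}I_N,\qquad \eta=\min\Big\{\frac{2D}N,\frac D{10(1+\mathcal N_N)}\Big\},$$

and fix the resulting pair $(P,Q)$. Here $\sum_nc_n\mathcal N_n\le2D$, and every $\Lambda_n$ is nonnegative.

First take $(\tau,\tau')=(1/N,0)$ and then $(0,1/N)$. Using $\log(1+v)\ge v/2$ on $[0,1]$, we get

$$\sum_r2^{-r}U_{n_r}(x)\le8D,\qquad\sum_r2^{-r}V_{n_r}(f)\le8D\tag{3.5}$$

for all $x\in X$ and $f\in\mathcal F$.

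Next take $\tau=\tau'=1/(8(1+\mathcal N_N))$ and keep only the last term of $\Phi$ on the left of equation 3.4. This gives

$$\log\big\{1+N\tau^2(f(x)-f^{(N)}(x))^2\big\}\le\tfrac1{10}+\tfrac9{16}<\log2 .$$

Hence $g=f^{(N)}$ has the required uniform error.

It remains to build the kernels. Let $e_j$ be orthonormal eigenvectors of $\Sigma$ for its positive eigenvalues $\sigma_j^2$. Put

$$a_j(x)=e_j^\top a(x),\quad b_j=\frac{\langle f,Be_j\rangle_P}{\sigma_j},\quad w_j=\sum_{r=0}^R\frac{2^rl}{1+4^rl\sigma_j^2},\quad\psi_j=\frac{N\sigma_j}{1+N\sigma_j^2}.$$

Then $g=\sum_j\psi_jb_ja_j$, and equation 3.5 implies

$$\sum_jw_ja_j(x)^2\le8D,\qquad\sum_jw_jb_j^2\le8D.$$

Let $J=\{j:l\sigma_j^2>1\}$, and define

$$k'(x,x')=\sum_{j\in J}a_j(x)a_j(x'),\qquad k''(x,x')=\frac1l\sum_{j\notin J}w_ja_j(x)a_j(x').$$

We have $|J|\le2\mathcal N_l\le2D$ and $\|a(x)\|^2\le1/4$, so the rank and diagonal bounds hold.

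For $j\in J$, the term $r=0$ gives $w_j\ge1/(2\sigma_j^2)\ge\psi_j^2/2$. For $j\notin J$, put $v=\sigma_j\sqrt l\le1$. The largest $r\le R$ with $2^rv\le1$ contributes at least $\frac25l\min\{1/v,2^R\}$ to $w_j$. Since $\psi_j\le\sqrt l\min\{1/v,2^R\}$, we get $\sqrt l\,\psi_j\le\frac52w_j$. Therefore,

$$\|g\|_{k'+k''}^2\le\sum_{j\in J}\psi_j^2b_j^2+\sum_{j\notin J}\frac{l\psi_j^2b_j^2}{w_j}\le\frac{25}4\sum_jw_jb_j^2\le50D.\qquad\square$$

**3.3 Lower Estimate for Fixed Kernels.** The obstruction is a long ordered family of targets.

**Definition 3.** *The class $\mathcal F$ contains an $(h,n)$-staircase if there are points $\zeta_j$, $-n<j\le2n$, and functions $f_1,\dots,f_n\in\mathcal F$ such that $|f_t(\zeta_j)|\le3h$ for all $j,t$, and $\operatorname{sgn}(j-t)f_t(\zeta_j)\ge h$ for $j\ne t$.*

**Proposition 3.** *There are absolute constants $c,C_0>0$ and $h_0\in(0,1/6]$ with the following property. Suppose $\mathcal F$ contains an $(h,n)$-staircase with $h\le h_0$, $lh^2\ge C_0$, and $\log n\ge h\sqrt l$. Then for every kernel, there are a finitely supported $P$ and an $f\in\mathcal F$ such that*

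$$\mathbb E\inf_{\lambda>0}\|\pi(f_{\mathbf z,\lambda})-f\|_P^2\ge ch^2.$$

**Proof.** The marginal will have two parts. A background part forces overfitting when $\lambda$ is small. A foreground part, spread over all scales around the jump of the target, forces bias when $\lambda$ is large. The second effect rests on the boundedness of the Hilbert transform, as do the margin bounds for thresholds.

We fix a small $\varepsilon$ with $1/\varepsilon$ an integer. We then choose $h_0$ small and $C_0$ large in terms of $\varepsilon$. Below, $C$ denotes absolute constants independent of these choices. Put

$$A=\varepsilon^{-8},\qquad M=\lfloor lh^2/A\rfloor,\qquad m=\lceil\varepsilon M\rceil,$$

so that $lh^2/2\le AM\le lh^2$.

*Step 1: A random problem.* Let $t$ be uniform on $\{1,\dots,n\}$. Independently, let $d\in\{\pm1,\dots,\pm n\}$ have probabilities proportional to $1/|d|$. The target is $f_t$. Take $M$ background points $z_a=\zeta_{t_a+d_a}$ and $AM$ foreground points $z_a=\zeta_{t+d_a}$, where all $t_a,d_a$ are independent copies of $t,d$. Let $P=\sum_ap_a\delta_{z_a}$, with $p_a=1/(2M)$ in the background and $p_a=1/(2AM)$ in the foreground.

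Generate the sample by drawing indices $a$. The counts $n_a$ are independent of $t$ and the points. Call $a$ *regular* if $|n_a-lp_a|\le lp_a/2$. Since $lp_a\ge1/(2h^2)$, a regular index has $n_a\ge1/(4h^2)$. By Chebyshev's inequality, each index is irregular with probability at most $8h^2$. So with probability at least $0.9$,

$$\#\{\text{irregular indices}\}\le Ch^2AM\le M/2.\tag{3.6}$$

Write $\hat f=f_{\mathbf z,\lambda}$ and $\nu=\lambda l$. On the indices with $n_a>0$, let $\mathbf y_a$ be the sum of the labels at $a$ divided by $\sqrt{n_a}$, and put

$$\mathbf f_a=\sqrt{n_a}f_t(z_a),\qquad\hat{\mathbf y}_a=\sqrt{n_a}\hat f(z_a),\qquad G_{ab}=\sqrt{n_an_b}\,k(z_a,z_b).$$

Then $\hat{\mathbf y}=G(G+\nu I)^{-1}\mathbf y$, $\|\hat{\mathbf y}\|\le\|\mathbf y\|$, and $\nu\|\hat f\|_k^2\le\|\mathbf y\|^2$.

Given $t$, the points, and the counts, the entries of $\xi=\mathbf y-\mathbf f$ are independent and centered. They have variances in $[3/4,1]$ and bounded fourth moments. Also $\|\mathbf f\|^2\le9lh^2$. So with probability at least $0.9$,

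$$\|\mathbf y\|+\|\mathbf f\|\le C\sqrt{AM}.\tag{3.7}$$

*Step 2: Three further events.* Condition on counts satisfying equation 3.6. Let $\Gamma$ be the $m$th largest eigenvalue of $G$, let $\Pi$ project onto $m$ leading eigenvectors, and put $v=\Pi\xi$. Expanding moments over the labels gives

$$\mathbb E\|v\|^2\ge3m/4,\qquad\operatorname{Var}\|v\|^2\le Cm,\qquad\mathbb Ev_a^4\le C\Pi_{aa}^2\le C\Pi_{aa}.$$

As $m$ is large, with probability at least $0.9$,

$$\|v\|^2\ge m/2,\qquad\sum_av_a^4\le Cm.\tag{3.8}$$

Let $J_0$ be the set of regular background indices, so $|J_0|\ge M/2$. Let $\Gamma_0$ be the $m$th largest eigenvalue of $(k(z_a,z_b))_{a,b\in J_0}$. Since $n_a\ge l/(4M)$ on $J_0$, we have $\Gamma\ge l\Gamma_0/(4M)$. Define the Hilbert seminorm

$$\|g\|_*^2=\sum_{a\in J_0}g(z_a)^2+\frac{\Gamma_0}\varepsilon\|g\|_k^2 .$$

Call $x$ *controlled* if $|g(x)|\le\|g\|_*$ for all $g\in\mathcal H_k$.

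We claim that each foreground point $z_b$ is uncontrolled with probability at most $C\varepsilon$. The points $z_a$, $a\in J_0\cup\{b\}$, are independent and identically distributed. Let $G'$ be their unweighted Gram matrix and $\Gamma'$ its $(m+1)$th eigenvalue. By interlacing, $\Gamma'\le\Gamma_0$. For $\eta>0$, set $\mu=\Gamma'/\varepsilon+\eta$ and $S'=G'(G'+\mu I)^{-1}$. Then $\operatorname{tr}S'\le m+\varepsilon(|J_0|+1)$, so exchangeability gives $\operatorname{Prob}\{S'_{bb}>1/2\}\le C\varepsilon$. Moreover,

$$g(z_b)^2\le S'_{bb}\Big(g(z_b)^2+\sum_{a\in J_0}g(z_a)^2+\mu\|g\|_k^2\Big)\qquad(g\in\mathcal H_k).$$

Thus $S'_{bb}\le1/2$ implies $g(z_b)^2\le\|g\|_*^2+\eta\|g\|_k^2$ for all $g$. Letting $\eta\downarrow0$ proves the claim. Hence, with probability at least $0.9$, the set $J_1$ of regular foreground indices with controlled points satisfies

$$|J_1|\ge AM-M/2-C\varepsilon AM\ge AM/2.\tag{3.9}$$

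For controlled $x$, let $\varphi(x)$ represent evaluation at $x$ in the Hilbert space defined by $\|\cdot\|_*$. For other $x$, set $\varphi(x)=0$. Then $\|\varphi(x)\|_*\le1$, and $\varphi$ depends only on the counts and the background.

The sums $\sum_{j=1}^n\sin(j\vartheta)/j$ are bounded uniformly in $n$ and $\vartheta$. By Parseval's identity, convolution with $(1/j)_{0<|j|\le n}$ therefore has norm at most $C$ on square summable sequences in a Hilbert space. It follows that

$$\mathbb E_t\big\|\mathbb E_d\operatorname{sgn}(d)\varphi(\zeta_{t+d})\big\|_*^2\le\frac C{\log^2n}\le\frac C{AM}.$$

Let $\Psi=\sum_a\operatorname{sgn}(d_a)\varphi(z_a)$, summed over the regular foreground indices. Given $t$ and the background, its terms are independent, so $\mathbb E\|\Psi\|_*^2\le CAM$. With probability at least $0.9$,

$$\|\Psi\|_*\le C\sqrt{AM}.\tag{3.10}$$

Equations 3.6 to 3.10 do not involve $\lambda$, and they hold together with probability at least $1/2$. Assume them, and fix any $\lambda>0$. Put $e=\|\pi(\hat f)-f_t\|_P$ and $\Delta=\hat{\mathbf y}-\mathbf f$. Let $E$ be the set of sampled indices that are irregular or have $|\hat f(z_a)|>1$. A regular index in $E$ has $\hat{\mathbf y}_a^2\ge1/(4h^2)$. Therefore,

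$$|E|\le Ch^2AM,\qquad\|\Delta\|\le C\sqrt{AM},\qquad\sum_{a\notin E}\Delta_a^2\le2le^2.\tag{3.11}$$

*Step 3: The case $\nu\le\varepsilon^5\Gamma$.* Here $\Delta=\xi-\nu(G+\nu I)^{-1}\mathbf y$. Since $\varepsilon^5\|\mathbf y\|\le C\varepsilon\sqrt M\le\|v\|/2$,

$$\langle v,\Delta\rangle\ge\|v\|^2-\varepsilon^5\|v\|\|\mathbf y\|\ge\|v\|^2/2 .$$

On the other hand, Hölder's inequality and equation 3.11 give

$$\langle v,\Delta\rangle\le\|v\|\sqrt{2l}\,e+\Big(|E|\sum_av_a^4\Big)^{1/4}\|\Delta\|\le\|v\|\sqrt{2l}\,e+Ch^{1/2}A^{3/4}M .$$

For small $h_0$, the last term is at most $\varepsilon M/8\le\|v\|^2/4$. Hence $e^2\ge\varepsilon M/(64l)\ge\varepsilon h^2/(128A)$.

*Step 4: The case $\nu>\varepsilon^5\Gamma$.* Now $\Gamma_0/\varepsilon\le4M\nu/(\varepsilon^6l)$, so

$$\|\hat f\|_*^2\le\frac{4M}l(1+\varepsilon^{-6})\|\mathbf y\|^2\le C\varepsilon^{-6}Mh^2=C\varepsilon^2h^2AM .$$

By equation 3.10,

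$$\sum_{a\in J_1}\operatorname{sgn}(d_a)\hat f(z_a)=\langle\hat f,\Psi\rangle_*\le C\varepsilon hAM\le hAM/4 .$$

The same sum for $f_t$ is at least $hAM/2$. Since $\sqrt{n_a}\ge1/(2h)$ on $J_1$, we obtain $\sum_{a\in J_1}|\Delta_a|\ge AM/8$. The indices in $E$ contribute at most $|E|^{1/2}\|\Delta\|\le ChAM\le AM/16$. The others contribute at most $\sqrt{AM}\sqrt{2l}\,e$. Hence $e^2\ge AM/(512l)\ge h^2/1024$.

With probability at least $1/2$, then, $e^2\ge2ch^2$ for all $\lambda$ simultaneously, where $c$ is absolute. Averaging over the random problem gives a fixed pair $(P,f_t)$ with the stated property. □

**Proof of Theorem 1.** With $D$ as in proposition 2, equation 2.3 gives

$$\frac Dl\le\frac43\sum_{r=0}^R2^r\mathrm{Lin}_{4^rl},\qquad\frac{\mathcal N_N^2}N\le\frac{16}9N\,\mathrm{Lin}_N^2 .$$

The zero kernel suffices in two cases. If $D>l$, its risk is at most $1/4\le D/l$. If $\mathcal N_N<1/2$, taking point masses for $P$ and $Q$ shows that $f(x)^2\le2\mathcal N_N/N\le\frac83\mathrm{Lin}_N$ for all $f$ and $x$.

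Otherwise, take $k=k'+k''$ from proposition 2 and $\lambda=1/l$. Lemma 1 applies with $\kappa=9$. For every $P$ and $f\in\mathcal F$, it bounds the risk by

$$100\Big(\frac{64(1+\mathcal N_N)^2}N+\frac{50D}l+\frac{2D}l+\frac{8D}l\Big).$$

Since $1+\mathcal N_N\le3\mathcal N_N$, equation 3.1 follows. □

**Proof of Corollary 1.** In case 1, the sum in equation 3.1 is at most $Cl^{-\theta}\sum_r2^{r(1-2\theta)}$, and the last term vanishes as $R\to\infty$. In case 2, the bound is $C(l^{-1/2}R^{1-\gamma}+R^{-2\gamma})$ for $R\ge1$, and we take $R=\lceil l^{1/(2+2\gamma)}\rceil$. In case 3, take $R=0$. □

**Proof of Theorem 2.** We use two facts from Aronszajn (1950). First, $g\in\mathcal H_k$ with $\|g\|_k^2\le b$ if and only if $g\otimes g\preceq bk$. Second, if $\mathcal H_k\subset\mathcal H_{k_1}$ and $\|g\|_{k_1}^2\le b\|g\|_k^2$ on $\mathcal H_k$, then $k\preceq bk_1$.

Apply proposition 2 with $l=2^i$, $i\ge1$. Since $\mathcal N_n\le Cn^{1-\theta}$ and $\theta>1/2$, we have $50D\le D_i:=\lceil C2^{i(1-\theta)}\rceil$ for all $R$. The uniform error tends to zero as $R\to\infty$. By Tychonoff's theorem, the kernels converge pointwise along a subnet. Bounds on rank and relations $\preceq$ survive such limits. We obtain positive semidefinite functions $k_i=k_i'+k_i''$ with

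$$\operatorname{rank}k_i'\le D_i,\qquad k_i'(x,x)\le\tfrac14,\qquad k_i''(x,x)\le2^{-i}D_i,\qquad\|f\|_{k_i}^2\le D_i\quad(f\in\mathcal F).$$

The functions $g\in\bigcap_i\mathcal H_{k_i}$ for which

$$\|g\|^2=\sum_{i\ge1}\frac{\|g\|_{k_i}^2}{2i^2D_i}$$

is finite form an RKHS whose unit ball contains $\mathcal F$. Let $k$ be the reproducing kernel of the closed span of $\mathcal F$ in this space. Then

$$k\preceq2i^2D_i(k_i'+k_i'')\quad\text{for every }i.\tag{3.12}$$

In particular, $k$ is bounded.

We check measurability. The space $\mathcal H_k$ lies in the uniform closure of the span of $\mathcal F$, so its elements are measurable. This closure is separable, by the finite-dimensional approximations of proposition 2. Hence some countable set of points determines its elements, and the corresponding sections of $k$ span $\mathcal H_k$ densely. So $\mathcal H_k$ has a countable orthonormal basis $(g_j)$, and $k=\sum_jg_j\otimes g_j$ is measurable.

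Now let $G$ be any $n\times n$ Gram matrix of $k$. By equation 3.12, the eigenvalues of $G/n$ after the first $D_i$ sum to at most $b_i=2i^2D_i^22^{-i}$. The eigenvalue of index $2D_i$ is therefore at most $b_i/D_i\le Ci^22^{-i\theta}$. By monotonicity, equation 3.2 holds for $G/n$. It passes to the integral operator because empirical covariance operators converge almost surely in Hilbert-Schmidt norm.

Finally, choose $i$ with $2^{i-1}\le l<2^i$. Apply lemma 1 with $g=f$, $m=D_i$, and $b=b_i$. Since $\lambda l\ge\log2$, the constant $\kappa$ is bounded. The risk is at most $C(\lambda+D_i/l+b_i/(\lambda l))\le Cl^{-\theta}\log(2l)$. □

**Proof of Theorem 3.** *Part 1.* The kernel is

$$K_F(x,x')=\frac1u\sum_{j=1}^uK(x,t_j)K(x',t_j)=\min\{p(x),p(x')\},$$

where $p$ is the empirical distribution function of the $t_j$. Condition on the $t_j$ and use lemma 1 with $\kappa=1$. The kernel has the feature map $x\mapsto\mathbf 1_{[0,p(x)]}\in L^2[0,1]$. Splitting this interval at $\lfloor mp(x)\rfloor/m$ gives $K_F\preceq k'+k''$, with $\operatorname{rank}k'\le m$ and $k''(x,x)\le2/m$. For $m=\lceil\sqrt l\,\rceil$, the trace term is $\mathcal O(l^{-1/2})$.

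The infimum in lemma 1 is a nonnegative quadratic form in $f$. It therefore suffices to bound its expectation for $f=K(\cdot,t)$, uniformly in $t$. Put $r=\lceil u/\sqrt l\,\rceil\le2u/\sqrt l$. Let $g$ be the average of $K(\cdot,t_j)$ over the $r$ smallest $t_j\ge t$, or $g=0$ if there are fewer than $r$ such points. Then $\lambda\|g\|_{K_F}^2\le u/(rl)\le l^{-1/2}$.

Also $|f-g|\le1$, and $f(x)\ne g(x)$ only if $x\ge t$ and $[t,x]$ contains fewer than $r$ of the $t_j$. Among the exchangeable points $x,t_1,\dots,t_u$, at most $r$ have this property relative to the others. Hence $\mathbb E\|f-g\|_P^2\le r/(u+1)\le2l^{-1/2}$.

*Part 2.* For $m\ge4$, cut $[0,1]$ at the points $j/m$ and at the $j/m$-quantiles of $P$, making each cut point a cell of its own. There are $\mathcal O(m)$ cells. Each cell that is not a single point has length and $P$-measure at most $1/m$. Piecewise constant approximation thus has squared error at most $1/m$ times the sum of the squared oscillations on the cells.

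Consider the monotone function in $\mathcal F_\gamma$ centered at $t$. The cells within distance $m^{-1/2}$ of $t$ have total oscillation at most $2\omega(2m^{-1/2})$. Every other cell has oscillation at most $m^{-1/2}$, because $\omega'(v)\le1/v$, and these oscillations sum to at most $1$. The squared error is therefore at most $Cm^{-1}(\log m)^{-2\gamma}$. Proposition 1 with $m=\lceil\sqrt l(\log l)^{-\gamma}\rceil$ gives the claim.

*Part 3.* For $\gamma=0$, take any increasing points $\zeta_j\in(0,1)$ and $f_t=h_0(2K(\cdot,\zeta_t)-K(\cdot,0))$. These form an $(h_0,n)$-staircase in $\mathcal F_0$ for every $n$, so proposition 3 applies.

For $\gamma>0$, put

$$L=l^{1/(2+2\gamma)},\qquad n=\lceil e^L\rceil,\qquad\zeta_j=\frac{j+n}{3n^2},\qquad h=\omega\Big(\frac1{3n^2}\Big).$$

Distinct points $\zeta_j$ are at distance between $1/(3n^2)$ and $1/n$, and $\omega(1/n)\le3h$. So the functions centered at $\zeta_1,\dots,\zeta_n$ form an $(h,n)$-staircase. Here $h$ is of order $L^{-\gamma}$, and $h\sqrt l\le L\le\log n$. For large $l$, proposition 3 applies and gives a lower bound of order $L^{-2\gamma}=l^{-\gamma/(1+\gamma)}$. □

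**Proof of Corollary 2.** Let $\sigma_j$ be the singular values of $\mathcal K_P:\mathcal H\to L^2_P$. The image of the unit ball contains a $j$-dimensional ball of radius $\sigma_j$, which needs at least $2^j$ balls of radius $\sigma_j/2$ to cover it. Since $\|\mathcal K_Pg\|_P\le\sup|K|\cdot\|g\|_\infty$, the covering condition gives $\sigma_j\le Cj^{-1/s}$ uniformly in $P$.

The squared distance from $f\in\mathcal F$ to the span of the first $m$ left singular vectors is thus at most

$$2\inf_g\{\|f-\mathcal K_Pg\|_P^2+Cm^{-2/s}\|g\|_{\mathcal H}^2\}\le Cm^{-2\beta/s}.$$

Proposition 1 with $m=\lceil l^{s/(2\beta+s)}\rceil$ gives $\mathrm{Lin}_l=\mathcal O(l^{-2\beta/(2\beta+s)})$. The exponent exceeds $1/2$, so corollary 1 applies. □

## 4 Conclusion

For learning a given class under all input distributions, density dependence changes in value at the rate $l^{-1/2}$. Every faster polynomial rate of a linear rule is attained by a fixed kernel, and the class is then contained in an RKHS ball of matching capacity. At the threshold, a Fredholm kernel learns a class that no fixed kernel learns uniformly.

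These results concern the excess least square risk and target classes that do not vary with the marginal. They do not limit the gains available when the marginal itself restricts the target, as under a cluster assumption. The kernels of theorems 1 and 2 are shown to exist, with no claim of efficient computation. It remains open whether the logarithms in theorem 2 are needed and what the corresponding comparison is for the hinge loss.

## Appendix: Proof of Proposition 1

The lower bound follows the convexity argument of Opper and Vivarelli (1999). Fix $P$, $Q$, and a linear rule. Condition on the inputs and seeds, and average the squared error at $x$ over the labels and over $f\sim Q$. The result is at least

$$\Big\|a(x)-\sum_iw_i(x)a(x_i)\Big\|^2+\frac34\sum_iw_i(x)^2\ \ge\ \frac34\,a(x)^\top\Big(I+\sum_ia(x_i)a(x_i)^\top\Big)^{-1}a(x).$$

Matrix inversion is operator convex, so the expectation over $x,x_1,\dots,x_l$ is at least $\frac34\operatorname{tr}[\Sigma(I+l\Sigma)^{-1}]$. Taking suprema over $Q$ and $P$ proves the lower bound.

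For the upper bound, fix $P$ and choose $Q$ maximizing $I_l(P,\cdot)$ to within $\eta=\mathcal N_l/l$. Lemma 3 with $\tau=0$ and $\tau'=1/l$ gives $V_l(f)\le4\mathcal N_l$ for all $f\in\mathcal F$. Take $k(x,x')=a(x)^\top a(x')$ and $\lambda=1/l$. The infimum in lemma 1 then equals $V_l(f)/l$. By concavity of $G\mapsto\operatorname{tr}[G(I+G)^{-1}]$, applied to $\sum_ia(x_i)a(x_i)^\top$,

$$\frac{\mathbb E\operatorname{tr}S}{l+1}\le\operatorname{tr}[\Sigma(I+(l+1)\Sigma)^{-1}]\le\frac{\mathcal N_l}l .$$

With $\kappa=1/4$, the risk is at most $\frac{25}{16}\cdot5\mathcal N_l/l\le8\mathcal N_l/l$.

Under the last hypothesis of the proposition, $B$ is within squared Hilbert-Schmidt distance $\varepsilon$ of an operator of rank at most $m$. The eigenvalues of $\Sigma$ after the first $m$ then sum to at most $\varepsilon$, so $\mathcal N_l\le m+l\varepsilon$. □
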